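# Minimum-Volume-Constrained Nonnegative Matrix Factorization: How Many Zeros Can Be Learned From Gaussian Noise?

Claude

*Autonomous unpublished manuscript*

***Abstract*— A volume penalty is known to produce zeros in the encoding matrix of nonnegative matrix factorization (NMF), and these zeros are often read as evidence of parts. This paper determines how many zeros the penalty can produce from Gaussian noise, which has no parts. We study the determinant-penalized model of rank $r$ in which the columns of both factors sum to one, and call a solution regular if its basis matrix is positive and of full rank. For Gaussian data with bounded condition number and polynomially many samples, with high probability, every regular local minimum has a fraction of zeros at most $1/2+O(1/r)$, whatever the penalty weight. The constant $1/2$ is sharp. For white noise of small variance, a square basis matrix, large $r$ and sufficiently many samples, regular local minima approach every level below $1/2$. In the same setting, regular global minima have a fraction of zeros at most $\sqrt{2/r}$. For arbitrary data, we also bound a weighted sparseness of regular local minima from below by their relative in-plane fitting error.**

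***Index Terms*— Local minima, minimum volume, nonnegative matrix factorization, sparse representation, Stein's identity.**

## NOTATION

| | |
|---|---|
| $\mathbf 1$, $I$ | All-ones vector and identity matrix. |
| $\lvert\cdot\rvert$, $\Vert\cdot\Vert_F$ | Euclidean norm and Frobenius norm. |
| $\Vert\cdot\Vert_k$ | $L^k$ norm of a random variable. |
| $n$ | $r-1$, the dimension of the simplex. |
| $\mathcal S(H)$ | Fraction of the entries of $H$ that are zero. |
| $\hat E$ | Average over the $N$ observations. |
| $E$ | Expectation over a new observation, with $W$ held fixed. |

## I. INTRODUCTION

Nonnegative matrix factorization (NMF) approximates an $M\times N$ observation matrix by a product

$$V\approx WH \tag{1}$$

of a nonnegative basis matrix $W$ with $r$ columns and a nonnegative encoding matrix $H$. Zeros in the factors make the representation parts-based [2]. A common way to select a factorization is to penalize the volume spanned by the basis [3], [4]. Zhou *et al.* [1] argued that this minimum-volume constraint (MVC) acts as an $L_0$-type sparseness constraint on $H$, and thereby helps NMF to learn parts.

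In the first simulation of [1], the data are normalized independent random numbers. They contain no parts, yet the penalty makes the encoding sparser. This raises two questions.

1) How sparse can the penalty make the encoding of pure noise?
2) Can such sparse encodings be globally optimal?

The known guarantees on zeros are counts that do not grow with $N$. Proposition 5 of [1] gives one zero in each row of $H$ at a local minimum. For exact factorizations, Klee [5] showed that the facet centroids of a locally minimal enclosing simplex lie in the convex hull of the data. Identifiability theory [6], [7] and its noisy version [8] assume a sufficiently scattered encoding, which has at least $r-1$ zeros per row. They do not address zeros created by the penalty.

The closest work is that of Vu Thanh and Gillis [9]. For a log-determinant variant, they observe experimentally that raising the penalty weight brings only limited additional sparseness and eventually makes the basis rank deficient. Li *et al.* [10] quantify the shrinkage of a related estimator for samples from a true simplex. To our knowledge, no bound on the fraction of zeros created from noise has been given.

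In this paper, both questions are answered for Gaussian noise, for the determinant penalty with sum-to-one factors, and for solutions whose basis is positive and of full rank. If the covariance has bounded condition number and $N$ is a sufficiently large polynomial in $M$, then with high probability no such local minimum has sparseness above $1/2+O(1/r)$ (Proposition 2). For white noise of small variance with $M=r$, large $r$ and large $N$, every level below $1/2$ is approached (Proposition 3), although not by global minima (Proposition 4). In this setting, half of the encoding can vanish without any parts being present, and substantially more than half cannot.

Several tools are borrowed. The dimension of the face that contains a Gaussian projection is a divergence, so Stein's identity [11] applies to it. This idea comes from shape-restricted regression [12] and conic geometry [13], where Gaussian variance inequalities and Hermite expansions are also used [14], [15]. We further use a variance bound of Bellec and Zhang [16]. The new step is to combine these tools with the stability of the simplex under shears.

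Section II introduces the model and its optimality conditions. Section III gives the results on Gaussian noise, and Section IV concludes. The longer proofs are in the appendices.

## II. MVC NMF AND SPARSENESS

### A. Model

For $2\le r\le M$ and $\alpha>0$, consider

$$\begin{aligned}&\min:\ f(W,H)=\frac1{2N}\|V-WH\|_F^2+\frac\alpha2\det(W^TW)\\&\text{s.t. } W\in\mathbb R_+^{M\times r},\ H\in\mathbb R_+^{r\times N},\ \mathbf 1^TW=\mathbf 1^T,\ \mathbf 1^TH=\mathbf 1^T.\end{aligned}\tag{2}$$

This is model (10) of [1], with the weight rescaled by $N$ and with the two normalization assumptions of [1] imposed as constraints.

*Definition 1:* A local or global minimum $(W,H)$ of (2) is *regular* if $W$ has rank $r$ and all its entries are positive.

Let $W$ have rank $r$. Let $\mathcal A$ be the affine hull of its columns and $L$ the $n$-dimensional direction space of $\mathcal A$. Choose an origin $o\in\mathcal A$, and let $T=\operatorname{conv}(W)-o$, a simplex in $L$. For an observation $v$, define:

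- $g$, the orthogonal projection of $v-o$ onto $L$;
- $x$, the point of $T$ nearest to $g$, and the in-plane residual $y=g-x$;
- $J$, the orthogonal projector of $L$ onto the direction space of the face that contains $x$ in its relative interior;
- $z=n-\operatorname{tr}J$.

Then $Jy=0$. The optimal code of $v$ consists of the barycentric coordinates of $x$. It has exactly $z$ zeros, and its squared error is $\operatorname{dist}(v,\mathcal A)^2+|y|^2$. Since (2) is convex in $H$, every local minimum uses the optimal codes. Hence

$$\mathcal S(H)=\hat Ez/r. \tag{3}$$

### B. Optimality Conditions

*Lemma 1:* At a regular local minimum, let $\lambda=\alpha\det(W^TW)$. Then

$$\hat Ey=0,\qquad \hat E\,yx^T=\lambda I. \tag{4}$$

Moreover, $Q(Z,c)\ge0$ for every linear map $Z$ of $L$ and every $c\in L$, where

$$Q(Z,c)=\hat E|Zx+c|^2-\hat E|J(Zx+c-Z^Ty)|^2-\lambda\operatorname{tr}(Z^2)+2\lambda(\operatorname{tr}Z)^2. \tag{5}$$

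*Proof:* Replace $T$ by $e^{tZ}T+tc$. For each observation, replace $x$ by $e^{tZ}(x+t\delta)+tc$, with $\delta$ in the range of $J$. For small $|t|$ this is a feasible curve through $(W,H)$, because $W$ is positive and $x$ is interior to its face. The curve leaves $\mathcal A$ unchanged and multiplies $\det(W^TW)$ by $e^{2t\operatorname{tr}Z}$. The residual becomes

$$y-t(\delta+Zx+c)-t^2(Z\delta+\tfrac12Z^2x)+O(t^3).$$

The first derivative of $f$ is $-\hat E\langle y,Zx+c\rangle+\lambda\operatorname{tr}Z$. It vanishes for all $Z$ and $c$, which gives (4). The second derivative is

$$\hat E\big[|\delta+Zx+c|^2-2\langle Z^Ty,\delta\rangle\big]-\lambda\operatorname{tr}(Z^2)+2\lambda(\operatorname{tr}Z)^2 .$$

Its minimum over the vectors $\delta$ is attained at $\delta=-J(Zx+c-Z^Ty)$ and equals (5). ∎

For an orthonormal basis $e_1,\dots,e_n$ of $L$, (5) gives

$$Q(e_ie_j^T,0)=\hat E\big[(1-J_{ii})x_j^2-J_{jj}y_i^2+2J_{ij}y_ix_j\big]+\lambda\,1_{\{i=j\}}. \tag{6}$$

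For $i\ne j$, this is the second variation of $f$ under a shear. A first consequence holds for all data.

*Proposition 1:* Let $V$ be arbitrary, and let $o$ be the centroid of the columns of $WH$. At every regular local minimum of (2),

$$\frac{\hat E\big[(z/n)(|x|^2+|y|^2)\big]}{\hat E\big[|x|^2+|y|^2\big]}\ \ge\ \frac{\hat E|y|^2}{\hat E\big[|x|^2+|y|^2\big]}. \tag{7}$$

*Proof:* Since $Jy=0$, summing (6) over $i,j$ shows that the nonnegative quadratic form $Q(\cdot,0)$ has trace $\hat E[z|x|^2-(n-z)|y|^2]+\lambda n$. The trace is at least

$$Q(I/\sqrt n,0)=\tfrac1n\hat E|(I-J)x|^2-\lambda+2\lambda n\ge\lambda n .$$

Hence $\hat E[z|x|^2]\ge\hat E[(n-z)|y|^2]$, which is (7). ∎

Thus the energy-weighted sparseness is at least the relative in-plane fitting error. This quantifies the tradeoff between fit and sparseness described in [1].

## III. SPARSENESS ON GAUSSIAN NOISE

### A. Upper Limit

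The following assumptions are used.

A1) The columns of $V$ are independent $\mathcal N(\mu,\Sigma_0)$ vectors, with $\mathbf 1^T\mu=1$ and $\Sigma_0\mathbf 1=0$.

A2) The other $M-1$ eigenvalues of $\Sigma_0$ lie in $[\sigma^2,\kappa\sigma^2]$ for some $\sigma>0$.

The signs of the entries of $V$ play no role in the arguments (see Remark 2).

*Proposition 2:* For every $\kappa\ge1$ there is a constant $C=C(\kappa)$ with the following property. Under A1) and A2), with probability at least $1-CM^6/\sqrt N$, every regular local minimum of (2), for every $\alpha>0$, satisfies

$$\mathcal S(H)\le\frac12+\frac Cr. \tag{8}$$

The proof is in Appendix B. It rests on Lemma 1 and the two lemmas below.

From now on, $o$ is the point of $\mathcal A$ nearest to $\mu$. Lengths are measured in units of $\sigma$, and $\lambda$ in units of $\sigma^2$. For fixed $W$, we then have $g\sim\mathcal N(0,\Sigma)$ on $L$, with $I\preceq\Sigma\preceq\kappa I$.

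Call an $n$-simplex in the hyperplane $\mathbf 1^Tv=1$ *admissible* if the corresponding $T$ meets the unit ball. In that case

$$|x|,\ |y|\le2+|g|. \tag{9}$$

By (4), $\hat Eg=\hat Ex\in T$ at a regular local minimum. Hence all regular local minima are admissible once the sample mean is within unit distance of $\mu$.

Let $\mathcal F$ consist of the following functions of $v$, for all admissible simplices and all unit vectors in their spaces $L$:

- products of at most one factor $\langle e,Je'\rangle$ and at most two factors of the form $\langle e,x\rangle$ or $\langle e,y\rangle$, each factor having its own unit vectors;
- the functions $\langle e,y\rangle\operatorname{sign}\langle e',g\rangle$.

*Lemma 2:* Under A1) and A2), $\Delta_N=\sup_{\varphi\in\mathcal F}|\hat E\varphi-E\varphi|$ has expectation at most $C(\kappa)M^{3/2}r/\sqrt N$. Moreover, $\Delta_N\to0$ almost surely.

The proof is in Appendix A.

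For a fixed simplex, let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $EJ$, with eigenvalues $q_i\in[0,1]$. Put $p_i=1-q_i$ and $\lambda_i=Ex_iy_i$. Note that $Ez=\sum_ip_i$.

*Lemma 3:* Under A1) and A2),

$$Ex_i^2=q_i\Sigma_{ii}-\lambda_i,\qquad Ey_i^2=p_i\Sigma_{ii}-\lambda_i, \tag{10}$$

$$p_iq_i\ge\frac{\lambda_i}{2\kappa},\qquad \sum_ip_iq_i\le2\sum_i\lambda_i+2|Ex|^2. \tag{11}$$

*Proof:* The maps $g\mapsto x$ and $g\mapsto y$ are 1-Lipschitz, with derivatives $J$ and $I-J$ almost everywhere. Stein's identity gives $Exg^T=(EJ)\Sigma$ and $Eyg^T=(I-EJ)\Sigma$. Their diagonals give (10). Hence $\min(p_i,q_i)\ge\lambda_i/\kappa$, which gives the first part of (11).

For a Lipschitz function $\varphi$ of a standard Gaussian vector, the Hermite expansion gives $2\operatorname{Var}\varphi\le E|\nabla\varphi|^2+|E\nabla\varphi|^2$. Apply this to each $x_i$, as a function of $\Sigma^{-1/2}g$, and sum over $i$. Since $J^2=J$,

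$$2\Big(\sum_iq_i\Sigma_{ii}-\sum_i\lambda_i-|Ex|^2\Big)\le\sum_i(q_i+q_i^2)\Sigma_{ii}.$$

Rearranging and using $\Sigma_{ii}\ge1$ completes the proof. ∎

The constant $1/2$ can be anticipated heuristically. Suppose that $\Sigma=I$, and ignore both sampling errors and the correlations of $J$ with $x$ and $y$. By (10), the shear (6) with $i\ne j$ then equals

$$p_i(q_j-\lambda)-q_j(p_i-\lambda)=\lambda(1-p_i-p_j),$$

so stability requires $p_i+p_j\le1$. The proof has to control the ignored correlations even when $\lambda$ is tiny, and to cancel the terms caused by unequal variances.

*Remark 1:* Lemma 1 also holds, with $\lambda=\alpha$, for the penalty $\frac\alpha2\log\det(W^TW)$. The last term of (5) is then absent from the second derivative, which only strengthens the condition. Hence Propositions 1 and 2 hold for this penalty too. If the constraint $W\ge0$ is dropped, they hold for all local minima of rank $r$.

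### B. Attainability of the Limit

Let $\Pi=I-\mathbf 1\mathbf 1^T/r$. We specialize to white noise.

A3) $M=r$, and the columns of $V$ are $\mathbf 1/r+\sigma g_t$, where $g_1,g_2,\dots$ are independent $\mathcal N(0,\Pi)$ vectors.

*Proposition 3:* Let $0<s<1/2$ and $\eta>0$. For every sufficiently large $r$ there is $\sigma_0>0$ with the following property. Under A3), almost surely, for all large $N$ and all $\sigma\le\sigma_0$, there is $\alpha>0$ for which (2) has a regular local minimum with $|\mathcal S(H)-s|<\eta$.

The proof is in Appendix C. It shows that the constant $1/2$ in (8) cannot be lowered.

*Remark 2:* Since $\sigma$ may decrease with $N$, the matrix $V$ in Proposition 3 can be taken to be positive.

*Remark 3:* For every $s\in(0,1)$, Appendix C constructs a stationary simplex of the expected objective whose sparseness tends to $s$ as $r\to\infty$. First-order conditions therefore impose no limit of one half. The limit comes from stability.

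### C. Global Minima

*Proposition 4:* For every $r\ge2$ there is $\sigma_0>0$ with the following property. Under A3), almost surely, for all large $N$, all $\sigma\le\sigma_0$ and all $\alpha>0$, every regular global minimum of (2) satisfies $\mathcal S(H)\le\sqrt{2/r}$.

*Proof:* In a hyperplane of $L=\mathbf 1^\perp$ through the origin, choose a simplex $T'$ of dimension $n-1$ so large that $E\operatorname{dist}(g,T')^2<3/2$. Repeating one vertex gives a basis matrix with zero determinant, which is nonnegative if $\sigma_0$ is small.

Comparison with this basis shows that $\hat E|y|^2\le3/2$ at every regular global minimum, once $N$ is large. By Lemma 2, $E|y|^2\le2$ for large $N$. Stein's identity gives

$$Ez=E\langle y,g\rangle\le\sqrt{2n}<\sqrt{2r}.$$

Lemma 2 and (3) finish the proof. ∎

Hence, for large $r$ and $\eta<s$, the solutions of Proposition 3 are not global minima.

## IV. CONCLUSION

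The sparseness that the determinant penalty creates from Gaussian noise was studied for sum-to-one factors and positive bases of full rank. With bounded condition number and enough samples, local minima have sparseness at most $1/2+O(1/r)$. White noise attains this limit asymptotically, but only at minima that are not global. Under these conditions, a sparseness below one half does not by itself indicate parts, whereas a sparseness above the bound (8) is evidence against the Gaussian model.

The results do not cover bases with zero entries, encodings without the sum-to-one constraint, or the smoothed penalty $\log\det(W^TW+\delta I)$. Whether the dependence on $\kappa$ can be removed is open.

## APPENDIX A
## PROOF OF LEMMA 2

A function in $\mathcal F$ is specified by $r$ vertices and at most four unit vectors, that is, by $k=O(Mr)$ real parameters.

Fix a candidate for the face containing $x$. By Cramer's rule, $g$, $x$, $y$ and $J$ are then rational functions of the parameters and of $v$, of degree $O(r)$. Whether the candidate is correct is decided by $r$ sign conditions of the same degree: its barycentric coordinates must be positive, and $\langle w-x,y\rangle\le0$ must hold for every other vertex $w$ of $T$.

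Hence the relation $t<\varphi(v)$ is a Boolean combination of $m=O(r2^r)$ polynomial inequalities of degree $d=O(r)$. Such a family has Vapnik–Chervonenkis dimension at most $D=2k\log_2(8edm)=O(Mr^2)$ [17].

By (9), $\mathcal F$ has the envelope $F=(2+|v-\mu|)^2$, with $\|F\|_2\le C(\kappa)M$. For a class whose subgraphs have dimension at most $D$, the expectation of $\Delta_N$ is $O(\|F\|_2\sqrt{D/N})$, and $\Delta_N\to0$ almost surely [18, Theorems 2.6.7, 2.14.1 and 2.4.3]. ∎

## APPENDIX B
## PROOF OF PROPOSITION 2

All implied constants depend only on $\kappa$. We may assume that $n$ is large in terms of $\kappa$, since otherwise (8) is trivial for large $C$.

Let $\varepsilon=n^{-3}$. By Lemma 2 and Markov's inequality, with probability at least $1-CM^6/\sqrt N$ we have $\Delta_N\le\varepsilon$ and the sample mean is within unit distance of $\mu$. Fix such a sample and a regular local minimum with $\mathcal S(H)>1/2$. In the eigenbasis of Lemma 3, (4) and $Eg=0$ give

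$$|\lambda_i-\lambda|\le\varepsilon,\qquad|Ex_i|\le\varepsilon,\qquad\Big|\hat Ez-\sum_ip_i\Big|\le n\varepsilon. \tag{12}$$

In particular, $\sum_ip_i\ge n/2$. Also $\lambda=O(1)$ by (11).

*1) A weighted shear inequality.* Let $\mathcal I$ be a set of indices, and let $\gamma>0$ satisfy $q_i\le100\gamma$ for $i\in\mathcal I$. Define diagonal matrices by $A_{ii}=q_i/\gamma$ and $B_{ii}=p_i$ for $i\in\mathcal I$, with all other entries zero.

Multiply (6) by $A_{ii}B_{jj}$, sum over $i,j$, and replace $\hat E$ by $E$ at a cost of $O(n^2\varepsilon)$. This gives

$$E\big[\operatorname{tr}((I-J)A)\,\langle x,Bx\rangle\big]-E\big[\operatorname{tr}(JB)\,\langle y,Ay\rangle\big]+2E\langle Ay,JBx\rangle\ge-O(\lambda n+n^{-1}).$$

Write each of the first two terms as a product of means plus a covariance. The products of means combine to

$$\frac1\gamma\Big(\sum_{\mathcal I}p_iq_i\Big)\sum_{\mathcal I}\big(p_iEx_i^2-q_iEy_i^2\big).$$

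By (10), $p_iEx_i^2-q_iEy_i^2=(q_i-p_i)\lambda_i$, so the variances $\Sigma_{ii}$ cancel. Therefore

$$\frac1\gamma\Big(\sum_{\mathcal I}p_iq_i\Big)\sum_{\mathcal I}(p_i-q_i)\lambda_i\le\mathcal E+O(\lambda n+n^{-1}), \tag{13}$$

where

$$\mathcal E=\big|\operatorname{Cov}(\operatorname{tr}JA,\langle x,Bx\rangle)\big|+\big|\operatorname{Cov}(\operatorname{tr}JB,\langle y,Ay\rangle)\big|+2E|\langle Ay,JBx\rangle|.$$

Let $\xi$ be $\langle x,Bx\rangle$ or $\langle y,Ay\rangle$. Then $\sqrt\xi$ is an $O(1)$-Lipschitz function of a standard Gaussian vector. By (9) and Gaussian concentration,

$$E\xi=O(n),\qquad\|\xi-E\xi\|_8=O(\sqrt n). \tag{14}$$

Let $c_0\le1/400$ be a small positive constant depending only on $\kappa$, to be fixed in Step 2. Steps 2 and 3 show that $\lambda\le c_0$ is impossible.

*2) If $\lambda\le c_0$, then $\lambda\ge1/(32\kappa n^2)$.* Let $\lambda_+=\max(\lambda,\varepsilon)$, which is at most $c_0$ for large $n$. By (11) and (12),

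$$\sum_i\min(p_i,q_i)\le2\sum_ip_iq_i\le10n\lambda_+.$$

Since $\sum_ip_i\ge n/2$, at least $0.4n$ indices have $q_i<1/2$. At most $n/10$ of them have $q_i>100\lambda_+$. Thus

$$\mathcal I=\{i:q_i\le100\lambda_+\}\quad\text{has at least } n/4 \text{ elements.} \tag{15}$$

Say $1,2\in\mathcal I$, and put $\ell_j=\hat E[y\operatorname{sign}g_j]$ for $j=1,2$. For $i,j\in\{1,2\}$,

$$\Big|\langle\ell_j,e_i\rangle-\sqrt{2/\pi}\,\frac{\Sigma_{ij}}{\sqrt{\Sigma_{jj}}}\Big|\le\varepsilon+\sqrt{Ex_i^2}\le\varepsilon+\sqrt{100\kappa c_0+\varepsilon}.$$

The $2\times2$ matrix with entries $\Sigma_{ij}/\sqrt{\Sigma_{jj}}$ has least singular value at least $1/\sqrt\kappa$. We can therefore fix $c_0$ so that, for large $n$ and all $\beta\in\mathbb R^2$,

$$|\beta_1\ell_1+\beta_2\ell_2|\ge\frac{|\beta|}{2\sqrt\kappa}. \tag{16}$$

Let $\bar x=\hat Ex\in T$, and let $x'$ be any point of $T$. Since $x$ is the projection of $g$ onto $T$,

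$$\langle x'-\bar x,y\rangle\le\langle x-\bar x,y\rangle .$$

By (4), the left side has sample mean zero. The right side is nonnegative and has sample mean $\lambda n$. Hence $\hat E|\langle x'-\bar x,y\rangle|\le2\lambda n$, and so $|\langle x'-\bar x,\ell_j\rangle|\le2\lambda n$. By (16), every unit vector $u$ in the span of $\ell_1,\ell_2$ satisfies

$$\langle x'-\bar x,u\rangle^2\le32\kappa\lambda^2n^2\qquad\text{for all }x'\in T.$$

Choose orthonormal $u,u'$ in this span, and let $Z=uu'^T+u'u^T$. Lemma 1 gives

$$0\le Q(Z,-Z\bar x)\le64\kappa\lambda^2n^2-2\lambda,$$

which proves the claim. In particular, $\lambda_+=\lambda$ and $\lambda_i\ge\lambda/2$ for large $n$.

*3) The case $\lambda\le c_0$ is impossible.* Apply (13) with $\mathcal I$ from (15) and $\gamma=\lambda$. For $i\in\mathcal I$ we have $p_i-q_i\ge1/2$, and $p_iq_i\ge\lambda/(4\kappa)$ by (11). So the left side of (13) is at least $\lambda n^2/(256\kappa)$.

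To bound $\mathcal E$, let $\omega=\sum_{\mathcal I}J_{ii}$. Then $0\le\omega\le n$ and $E\omega\le100\lambda n$. By Step 2, $\lambda^{-1/8}=O(n^{1/4})$, so

$$\|\omega\|_{8/7}\le(n^{1/7}E\omega)^{7/8}=O(n\lambda^{7/8})=O(\lambda n^{5/4}).$$

Both $\operatorname{tr}JA$ and $\operatorname{tr}JB$ lie in $[0,100\omega]$. By Hölder's inequality and (14), the two covariances in $\mathcal E$ are $O(\lambda n^{7/4})$.

The vector $Ay$ is supported on $\mathcal I$, so $|JAy|^2\le\omega|Ay|^2\le100\,\omega\langle y,Ay\rangle$. The same estimates give $E|JAy|^2=O(\lambda n^2)$. By (10), $E|Bx|^2=O(\lambda n)$. The Cauchy–Schwarz inequality then bounds the last term of $\mathcal E$ by $O(\lambda n^{3/2})$.

Finally, $n^{-1}=O(\lambda n)$ by Step 2. Thus (13) gives $\lambda n^2=O(\lambda n^{7/4})$, which is false for large $n$.

*4) The case $\lambda>c_0$.* Apply (13) with all indices and $\gamma=1$.

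If $\zeta$ is standard Gaussian in $\mathbb R^n$ and $\phi:\mathbb R^n\to\mathbb R^n$ is $K$-Lipschitz, then $\operatorname{Var}(\operatorname{div}\phi(\zeta))\le2nK^2$ [16, Theorem 2.2]. The map $\phi(\zeta)=\Sigma^{-1/2}A\,x(\Sigma^{1/2}\zeta)$ is $\sqrt\kappa$-Lipschitz and has divergence $\operatorname{tr}JA$. So $\operatorname{Var}(\operatorname{tr}JA)=O(n)$, and likewise for $B$. Together with (9) and (14), this gives $\mathcal E=O(n)$.

By (11), $\sum_ip_iq_i\ge c_0n/(4\kappa)$. Hence (13) yields $\sum_i(p_i-q_i)\lambda_i\le O(1)$. By (12) and $\lambda>c_0$, it follows that $\sum_i(p_i-q_i)\le O(1)$. Therefore $\hat Ez\le n/2+O(1)$, and (3) gives (8). ∎

## APPENDIX C
## PROOF OF PROPOSITION 3

Here $L=\mathbf 1^\perp$ and $g=\Pi\zeta$, where $\zeta\sim\mathcal N(0,I_r)$. Subscripts and the vectors $e_i$ now refer to the standard coordinates of $\mathbb R^r$.

*1) A stationary simplex.* Define $\theta$ by $\Pr(\zeta_1\le\theta)=s$, and put

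$$q=1-s,\qquad a=E(\zeta_1-\theta)_+,\qquad\tau=E(\theta-\zeta_1)_+=a+\theta .$$

Let $T_0=\{u\in L:u_i\ge-a\text{ for all }i\}$. Permutations of the coordinates preserve $T_0$ and act absolutely irreducibly on $L$. Hence $Ey=0$ and $Eyx^T=\lambda I$ on $L$ for some $\lambda$. We have $\lambda>0$ because the origin is interior to $T_0$.

Choose $\alpha$ so that the basis matrix $W_0$ corresponding to $T_0$ has $\alpha\det(W_0^TW_0)=\sigma^2\lambda$. For symmetric $Z$, define

$$\Psi(Z,c)=\tfrac12E\operatorname{dist}(g,e^ZT_0+c)^2+\tfrac\lambda2e^{2\operatorname{tr}Z}.$$

This is the expectation of $\sigma^{-2}\min_Hf$ at the simplex $e^ZT_0+c$. By the computation in Lemma 1, $(0,0)$ is a stationary point of $\Psi$.

*2) Second-order expansion.* The minimizer of $|g-e^Zu-c|^2$ over $u\in T_0$ is Lipschitz in $(Z,c)$ near zero, with constant $O(1+|g|)$, by strong convexity. By Danskin's theorem, the minimum value has a gradient that is Lipschitz with constant $O(1+|g|^2)$.

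For almost every $g$, the residual $y$ lies in the relative interior of the normal cone at $x$. The optimal face is then constant near $(0,0)$, so the minimum value is smooth there, and its Hessian is obtained by the minimization over $\delta$ in Lemma 1. Dominated convergence gives

$$\Psi(Z,c)=\Psi(0,0)+\tfrac12Q(Z,c)+o(\|Z\|_F^2+|c|^2), \tag{17}$$

where $Q$ now denotes (5) with $E$ in place of $\hat E$. The same argument shows that $Ez$ is continuous at $(0,0)$.

*3) Limits as $r\to\infty$.* The projection onto $T_0$ is $x_i=(\zeta_i-\theta_r)_+-a$, where $\theta_r$ solves $\sum_i(\zeta_i-\theta_r)_+=ra$. By the law of large numbers, $\theta_r\to\theta$. Also

$$\tfrac1r\mathbf 1^T\zeta-a\le\theta_r\le\frac{|\zeta|^2}{4ra},$$

so $x_i$ and $y_i$ have bounded fourth moments. If $d$ is the indicator vector of $\{i:\zeta_i>\theta_r\}$, then $J=\operatorname{diag}(d)-dd^T/\mathbf 1^Td$.

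Consequently, on any fixed set of coordinates, $J$ becomes diagonal and the triples $(x_i,y_i,J_{ii})$ converge to independent copies of

$$X=(\zeta_1-\theta)_+-a,\qquad Y=\tau-(\theta-\zeta_1)_+,\qquad D=1_{\{\zeta_1>\theta\}}.$$

The expectations in $Q$ converge as well. We have $X=-a$ when $D=0$, and $Y=\tau$ when $D=1$. Together with $X+Y=\zeta_1$ and $EX\zeta_1=q$, this gives

$$EX=EY=0,\quad EXY=a\tau,\quad EDX=sa,\quad EX^2=q-a\tau,\quad E(X-Y)^2=1-4a\tau .$$

In particular, $\lambda\to a\tau$ and $Ez/r\to s$.

*4) The form $Q$ is positive definite for large $r$.* The form is invariant under permutations. The space of pairs $(Z,c)$ has three isotypic components, each built from an absolutely irreducible representation. By Schur's lemma, the following three tests suffice. Let $u=e_1-e_2$ and $w=e_3-e_4$.

The first component consists of the multiples of the identity of $L$. Here

$$Q(I,0)=E|(I-J)x|^2-\lambda n+2\lambda n^2>0.$$

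The second consists of the symmetric matrices with zero diagonal and zero row sums, and it is irreducible. For $Z=uw^T+wu^T$,

$$Q(Z,0)\to8\big[EX^2-q\,E(X-Y)^2-a\tau\big]=16a\tau(1-2s)>0 .$$

The third consists of two copies of $L$. It is tested on the pairs $Z=\beta\,\Pi\operatorname{diag}(u)\Pi$ and $c=(t+\beta a)u$, with $\beta,t\in\mathbb R$. For these pairs,

$$\begin{aligned}\tfrac12Q(Z,c)&\to E(\beta X+t+\beta a)^2-E\big[D(\beta X+t+\beta a-\beta Y)^2\big]-a\tau\beta^2\\&=st^2+2q\tau\beta t+(a\tau-q\tau^2)\beta^2 .\end{aligned}$$

This binary form has determinant $\tau(sa-q\tau)$. The Gaussian mean excess function $m(b)=E[\zeta_1-b\mid\zeta_1>b]$ is strictly decreasing, and $a/q=m(\theta)$ and $\tau/s=m(-\theta)$. Since $s<1/2$, we have $\theta<0$, and hence $sa>q\tau$. So the binary form is positive definite.

*5) Finite samples.* Fix $r$ so large that $Q$ is positive definite and $|Ez/r-s|<\eta/3$ at $T_0$. Let $\mathcal K$ be the set of simplices $O(e^ZT_0+c)$, with ordered vertices, where $O$ is an orthogonal map of $L$, $Z$ is symmetric, and $\|Z\|_F^2+|c|^2\le\rho^2$.

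By the polar decomposition, $\mathcal K$ is a compact neighborhood of the rotations of $T_0$. The expected objective and $Ez$ do not depend on $O$. By Step 2, we can choose $\rho>0$ so small that:

- every simplex in $\mathcal K$ contains the origin;
- $|Ez/r-s|<2\eta/3$ on $\mathcal K$;
- $\Psi$ exceeds $\Psi(0,0)$ by a fixed positive amount on the boundary of $\mathcal K$.

Choose $\sigma_0$ so that all simplices in $\mathcal K$ give positive basis matrices when $\sigma\le\sigma_0$. The normalized empirical objective $\sigma^{-2}\min_Hf$ does not depend on $\sigma$. By Lemma 2, it converges to the expected objective uniformly on $\mathcal K$, almost surely, and $\hat Ez$ converges uniformly to $Ez$.

For large $N$, a minimizer of the empirical objective over $\mathcal K$ is therefore an interior point. Together with its optimal codes, it is a regular local minimum of (2) with $|\mathcal S(H)-s|<\eta$. ∎
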